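# Infinitely many stationary Navier–Stokes flows for generic Robin data in smooth simply connected plane domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much control is needed for the stationary Navier–Stokes equations to have a solution when the stress, plus $\nu\alpha$ times the velocity, is prescribed on the whole boundary. In a smooth, bounded, simply connected plane domain, generically none is needed. With no smallness assumption, a solution exists for an open dense set of $L^2$ data (coefficient $\alpha\ge0$, body force, boundary force), and infinitely many exist for a dense $G_\delta$ set. For $\alpha=0$, a smooth connected boundary, and a fixed boundary pressure in $H^{1/2}$, the same holds for generic body forces in two and three dimensions. For $\alpha=0$, in both settings, an arbitrarily small Neumann control produces a solution for all data. A fixed, strictly positive $\alpha$ is not covered.

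## 1. Introduction

We consider a velocity $u$, a pressure $p$, and controls $g_d$ and $g_b$ related by

$$-\nu\Delta u+u\cdot\nabla u+\nabla p=f+g_d\quad\text{in }\Omega,\tag{1.1}$$

$$\operatorname{div}u=0\quad\text{in }\Omega,\tag{1.2}$$

$$-pn+2\nu D(u)n+\nu\alpha u=h+g_b\quad\text{on }\Gamma.\tag{1.3}$$

Throughout, $\Omega\subset\mathbb R^d$, $d=2$ or $3$, is a bounded Lipschitz domain whose boundary $\Gamma$ is **connected**. The outer normal is $n$, and $D(u)$ is the symmetric part of $\nabla u$. The viscosity $\nu>0$ is fixed but arbitrary. The *data* are $\alpha\ge0$, $f$, and $h$. A *solution for the data* is a weak solution with $g_d=0$ and $g_b=0$.

Gunzburger, Hou, and Svobodny [7] minimize

$$\Phi(u)+\tfrac12\|g_b\|_{0,\Gamma}^2+\tfrac12\|g_d\|_0^2\tag{1.4}$$

subject to (1.1)–(1.3). Here $\Phi$ is either the tracking term $\frac14\|u-u_0\|_{L^4}^4$ or the drag term

$$\nu\int_\Omega|D(u)|^2+\frac\nu2\int_\Gamma\alpha|u|^2-\int_\Omega f\cdot u.\tag{1.5}$$

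To find one admissible state, they solve the no-slip problem and let $g_b$ supply the resulting stress. For large data this control is in general large. We ask whether that expense is necessary: *how small can the controls be if all we require is that a stationary flow exist?*

The difficulty is that the energy identity for (1.1)–(1.3) contains the term $\frac12\int_\Gamma(u\cdot n)|u|^2$, which has no sign. For stress and do-nothing conditions, existence is known for small data [8, 11]. Large data have been treated by changing the boundary condition [2] or by passing to a variational inequality [9]. In optimal control, one restricts the size of the controls or admits only those for which a state exists [6, 15]. Examples of nonuniqueness are given in [10]. To our knowledge, it has not been known whether (1.1)–(1.3) is solvable without control for a dense set of data.

We prove the following. Here "generic" means that a solution exists on an open dense set of data, and that an unbounded sequence of solutions exists on a dense $G_\delta$ set.

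- If $d=2$ and $\Gamma$ is smooth, solvability is generic in $(\alpha,f,h)$ for the $L^2$ topologies. It is also generic in $(f,h)$ for each fixed $\alpha$ in a dense class that includes $\alpha=0$ (Theorem 4.4).
- If $d=2$ or $3$ and $\alpha=0$, solvability is generic for forces in $(H^1(\Omega))^*$. If $\Gamma$ is smooth and $h=-p_0n$ is fixed, with $p_0\in H^{1/2}(\Gamma)$, it is generic for $f\in L^2(\Omega)$ (Theorem 3.3).
- If $\alpha=0$, an arbitrarily small $g_b$, with $g_d=0$, suffices for every $f$ and $h$ in $L^2$, provided that $h$ is normal or that $d=2$ and $\Gamma$ is smooth (Theorem 5.2).

In these cases no a priori estimate can hold, even for small data. With velocity boundary conditions, by contrast, the number of solutions is generically finite [4].

The idea is to let a fast shear flow pass through $\Omega$, so that the forces act on each particle only briefly. This is a stationary form of Coron's return method [3], in which the fast flow is driven by a large control. Here we choose a flow that (1.3) sustains at almost no cost. The outflow boundary layers are of the noncharacteristic type studied in [14]. For superlinear scalar equations, infinitely many solutions for generic forces were obtained variationally by Bahri [1].

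In §2 we reduce generic solvability to the construction of large approximate solutions. These are built in §3 for $\alpha=0$ and in §4 for the Robin problem in the plane. In §5 we return to the control problem.

We write $\|\cdot\|_s$ and $\|\cdot\|_{s,\Gamma}$ for the norms of $H^s(\Omega)$ and $H^s(\Gamma)$, scalar or vector valued, and $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$ pairings. "Smooth" means $C^\infty$ up to the boundary. The cone of nonnegative functions in $L^2(\Gamma)$ is $L^2_+(\Gamma)$. Let

$$a(u,v)=2\int_\Omega D(u):D(v),\qquad c(u,v,w)=\int_\Omega(u\cdot\nabla v)\cdot w,$$

and let $Z=\{v\in H^1(\Omega):\operatorname{div}v=0\}$. A solution for the data $(\alpha,f,h)$ is a field $u\in Z$ such that

$$\nu a(u,v)+\nu(\alpha u,v)_\Gamma+c(u,u,v)=(f,v)+(h,v)_\Gamma\qquad\forall v\in Z.\tag{1.6}$$

The pressure is then determined in $L^2(\Omega)$ by the inf-sup condition [7, (1.9)]. We do not factor out rigid motions when $\alpha=0$, since the convective term is not invariant under their addition. Finally, set

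$$F(u,p)=-\nu\Delta u+u\cdot\nabla u+\nabla p,\qquad T_\alpha(u,p)=-pn+2\nu D(u)n+\nu\alpha u.$$

By Green's formula, if $u\in Z\cap H^2(\Omega)$ and $p\in H^1(\Omega)$, then $u$ is a solution for the data $(\alpha,F(u,p),T_\alpha(u,p))$.

## 2. Nonsingular solutions and generic data

**2.1. Perturbation to a nonsingular state.** Let $\alpha\in L^2_+(\Gamma)$. The linearization of (1.6) at $u$ is $L(u)=A+B(u):Z\to Z^*$, where

$$\langle Av,v'\rangle=\nu a(v,v')+\nu(\alpha v,v')_\Gamma,\qquad\langle B(u)v,v'\rangle=c(u,v,v')+c(v,u,v').$$

The operator $B(u)$ is compact because it factors through $L^{3/2}(\Omega)$. The boundary term is bounded because traces lie in $L^4(\Gamma)$. It is also compact, as one sees by approximating $\alpha$ by bounded functions. By Korn's inequality, $L(u)$ is therefore Fredholm of index zero. We call $u$ *nonsingular* if $L(u)$ is invertible.

**Lemma 2.1.** *Let $u\in Z$, and let $\mathcal W$ be a dense linear subspace of $Z$. There is $w\in\mathcal W$ such that $u+tw$ is nonsingular for all sufficiently small $t\neq0$.*

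*Proof.* We first find one nonsingular field. If $\alpha\ne0$, the zero field will do, since a nonzero rigid motion cannot vanish on a subset of $\Gamma$ of positive measure.

Let $\alpha=0$. We claim that, for some $w_0\in Z$, the form $\langle B(w_0)r,r'\rangle$ is nondegenerate on the rigid motions.

For $d=3$, take $w_0=\Lambda x$ with $\Lambda=\operatorname{diag}(1,1,-2)$. For $r=b+\omega\times x$ we have
$$w_0\cdot\nabla r+r\cdot\nabla w_0=\Lambda b-(\Lambda\omega)\times x.$$
This defines a bijection of the rigid motions onto themselves, which proves the claim.

For $d=2$, place the origin at the centroid of $\Omega$ and take $w_0=(\kappa+x_1+\frac12x_2^2,\,-x_2)$. In the basis $e_1,e_2,(-x_2,x_1)$, the matrix of the form is
$$\begin{pmatrix}|\Omega|&0&0\\0&-|\Omega|&-\int_\Omega x_2^2\\m_1&m_2+\kappa|\Omega|&m_3\end{pmatrix},$$
with $m_j$ independent of $\kappa$. It is invertible for large $\kappa$.

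Now $\varepsilon w_0$ is nonsingular for small $\varepsilon\neq0$. Otherwise there are nonzero $\varepsilon_j\to0$ and $v_j$ with $\|v_j\|_1=1$ and $(A+\varepsilon_jB(w_0))v_j=0$. Then $a(v_j,v_j)\to0$, so a subsequence converges in $Z$ to a rigid motion $r\ne0$. Testing with rigid motions $r'$ gives $\langle B(w_0)r,r'\rangle=0$, contrary to the claim.

Thus, for every $\alpha$, the nonsingular fields form a nonempty open set. Choose $w\in\mathcal W$ with $u+w$ in this set. We have
$$L(u+tw)=L(u+w)-(1-t)B(w).$$
Hence $u+tw$ is singular only if $1/(1-t)$ is an eigenvalue of the compact operator $L(u+w)^{-1}B(w)$. These eigenvalues do not accumulate at $1$. ∎

**2.2. A criterion for generic solvability.** We consider data sets $\mathcal D=\mathcal A\times X\times\mathcal H$. Here $\mathcal A\subset L^2_+(\Gamma)$ and $\mathcal H\subset L^2(\Gamma)$ are nonempty and closed, and $X$ is $L^2(\Omega)$ or $(H^1(\Omega))^*$. We say that $\mathcal D$ has *property* (G) if:

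1. for every $k\ge1$, the data with at least $k$ nonsingular solutions form an open dense subset of $\mathcal D$;
2. for data in a dense $G_\delta$ subset of $\mathcal D$, all solutions are nonsingular, and they form an infinite sequence $(u_j)$ with $\|u_j\|_1\to\infty$.

We use the following transversality theorem [12, 13]. Let $\Theta(x,y)$ be a smooth map between separable Banach spaces. Suppose that, at each zero of $\Theta$, the derivative $D\Theta$ is onto and $D_x\Theta$ is Fredholm of index zero. Then, for a dense set of $y$, the operator $D_x\Theta$ is invertible at every zero of $\Theta(\cdot,y)$.

**Proposition 2.2.** *Let $\mathcal G_M$ be the set of data in $\mathcal D$ having a nonsingular solution with $\|u\|_1>M$. If $\mathcal G_M$ is dense for every $M$, then $\mathcal D$ has property* (G).

*Proof.* By the implicit function theorem, $\mathcal G_M$ and the sets in (1) are open. Let $\mathcal R_M$ be the set of data for which all solutions with $\|u\|_1\le M$ are nonsingular.

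Consider a bounded sequence of solutions whose data converge. Along a weakly convergent subsequence, all terms of (1.6) other than $\nu a(u,\cdot)$ converge strongly in $Z^*$. By Korn's inequality, that subsequence converges strongly in $Z$. A limit of noninvertible operators is noninvertible, so $\mathcal R_M$ is open.

The range of $L(u)$ is closed and of finite codimension, and the image of $X$ is dense in $Z^*$. Together they therefore span $Z^*$. The transversality theorem, with parameter $f$ and with $\alpha$ and $h$ fixed, shows that $\mathcal R_M$ is dense.

By Baire's theorem, $\bigcap_{M\in\mathbb N}(\mathcal G_M\cap\mathcal R_M)$ is dense. For data in this set, the solutions in each closed ball form a compact set of isolated points, and the set of all solutions is unbounded. This proves (2), and with it the density in (1). ∎

## 3. The pure stress problem

In this section $\alpha=0$. If $v$ is smooth and solenoidal, $p\in H^1(\Omega)$, and $R>0$, then

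$$\begin{aligned}F(Re_1+R^{-1}v,\,p)&=\partial_1v+\nabla p-\nu R^{-1}\Delta v+R^{-2}v\cdot\nabla v,\\T_0(Re_1+R^{-1}v,\,p)&=-pn+2\nu R^{-1}D(v)n.\end{aligned}\tag{3.1}$$

We first show that the limits as $R\to\infty$ give a dense set of forces.

**Lemma 3.1.** *The fields $\partial_1v+\nabla q$, with $v\in C^\infty(\mathbb R^d)$ solenoidal and $q\in H^1_0(\Omega)$, are dense in $L^2(\Omega)$.*

*Proof.* Let $\varphi\in L^2(\Omega)$ be orthogonal to all these fields, and extend it by zero. Every solenoidal $w\in C_c^\infty(\mathbb R^d)$ equals $\partial_1v$ for the solenoidal field $v=\int_{-\infty}^{x_1}w\,dx_1$. Hence $\varphi=\nabla\vartheta$ in $\mathbb R^d$, with $\vartheta\in H^1_{\rm loc}$.

Since $\Gamma$ is connected, so is $\mathbb R^d\setminus\overline\Omega$. We may therefore take $\vartheta=0$ there, and then $\vartheta\in H^1_0(\Omega)$. The choice $v=0$, $q=\vartheta$ gives $\varphi=0$. ∎

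**Lemma 3.2.** *Smooth solenoidal fields are dense in $Z$. If $\Gamma$ is smooth, so is the subspace $\mathcal W_0$ of those for which $D(v)n$ is normal on $\Gamma$.*

*Proof.* A field in $Z$ has zero flux through the connected boundary $\Gamma$. It thus has a solenoidal $H^1$ extension with compact support [5, Chapter I, §2], which we mollify.

Now let $\Gamma$ and $v$ be smooth, and let $m$ be the tangential part of $2D(v)n$. Put $\rho=\operatorname{dist}(x,\Gamma)$, and extend $m$ and $n$ constantly along normals. Choose $\eta\in C_c^\infty([0,1))$ with $\eta(t)=t^2/2$ near $0$, and set
$$z_\delta=\operatorname{curl}\big(\delta^2\eta(\rho/\delta)\,n\times m\big).$$
For $d=2$ we regard plane vectors as vectors in $\mathbb R^3$. Near $\Gamma$ we have $z_\delta=\rho m+O(\rho^2)$, so $2D(z_\delta)n=-m$ on $\Gamma$. Thus $v+z_\delta\in\mathcal W_0$, while $\|z_\delta\|_1=O(\delta^{1/2})$. ∎

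**Theorem 3.3.** *Let $d=2$ or $3$, let $\Gamma$ be connected, and let $\alpha=0$.*

(a) *If $\Gamma$ is Lipschitz, then $\{0\}\times(H^1(\Omega))^*\times\{0\}$ has property* (G).

(b) *If $\Gamma$ is smooth and $p_0\in H^{1/2}(\Gamma)$, then $\{0\}\times L^2(\Omega)\times\{-p_0n\}$ has property* (G).

*Proof.* We begin with (b). Fix $f\in L^2(\Omega)$, $\varepsilon>0$, and $M$. Let $P\in H^1(\Omega)$ have trace $p_0$. By Lemmas 3.1 and 3.2, there are $v\in\mathcal W_0$ and $q\in H^1_0(\Omega)$ such that
$$\|\partial_1v+\nabla(P+q)-f\|_0<\varepsilon.\tag{3.2}$$
For $w\in\mathcal W_0$, let $\pi_w$ be a smooth function equal to $2\nu\,n\cdot D(w)n$ on $\Gamma$, so that $T_0(w,\pi_w)=0$. Put
$$u=Re_1+R^{-1}v,\qquad p=P+q+R^{-1}\pi_v.$$
Then $T_0(u,p)=-p_0n$. By (3.1), for large $R$ we also have $\|F(u,p)-f\|_0<\varepsilon$ and $\|u\|_1>M$.

Fix such an $R$, and take $w\in\mathcal W_0$ from Lemma 2.1. For small $t\neq0$, the pair $(u+tw,\,p+t\pi_w)$ has the same three properties and is nonsingular. Thus $\mathcal G_M$ is dense, and Proposition 2.2 applies.

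For (a), it suffices to approximate $f\in L^2(\Omega)$, since this space is dense in $(H^1(\Omega))^*$. Take $v$ and $q$ from Lemma 3.1 satisfying (3.2) with $P=0$, and let $u=Re_1+R^{-1}v$. This is a solution for the force $(F(u,q),\cdot)+(T_0(u,q),\cdot)_\Gamma$. By (3.1), that force is within $\varepsilon$ of $f$ in $(H^1(\Omega))^*$ for large $R$. We conclude as before, taking for $\mathcal W$ the smooth solenoidal fields. ∎

*Remark.* Part (a) includes boundary forces, since each $h\in H^{-1/2}(\Gamma)$ defines an element of $(H^1(\Omega))^*$.

## 4. The Robin problem in the plane

In this section $d=2$ and $\Gamma$ is a smooth closed curve. A uniform flow of speed $R$ now leaves an error $\nu\alpha Re_1$ in (1.3). We remove its normal part with a pressure. We remove its tangential part with a shear where the fluid enters, and with a boundary layer where it leaves.

**4.1. Shear flows.** Given a unit vector $e$, choose coordinates with $e=e_1$. Write
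$$\tau=(-n_2,n_1),\qquad\nabla^\perp=(-\partial_2,\partial_1),\qquad\Gamma_\pm=\{x\in\Gamma:\pm n_1>0\}.$$
A prime denotes $\partial_2$. The critical points of $x_2|_\Gamma$ are the points where $n_1=0$. Let $I$ be the compact set of its critical values, and define
$$\Sigma_e=\{x\in\Gamma:x_2\in I\}\cup\{x\in\Gamma:n_1=-1/\sqrt2\},\qquad\mathcal C_e=C_c^\infty(\Gamma\setminus\Sigma_e).$$
If $\Omega$ is strictly convex, $\Sigma_e$ consists of four points.

We call $e$ *regular* if the compact set $\Sigma_e$ has length zero. In that case $\mathcal C_e$ is dense in $L^2(\Gamma)$, and its nonnegative elements are dense in $L^2_+(\Gamma)$.

All but countably many directions are regular. Indeed, only countably many level sets of $n$ have positive length. Hence $\{n_1=0\}\cup\{n_1=-1/\sqrt2\}$ is null for all but countably many $e$. The rest of $\Sigma_e$ is always null, because $I$ is null by Sard's theorem and $x_2$ is a local coordinate on $\Gamma_\pm$.

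**Lemma 4.1.** *Let $\alpha\in\mathcal C_e$.*

(a) *There is a smooth $V>0$ on $\overline\Omega$, with $\partial_1V=0$, such that $\tau\cdot T_\alpha(Ve_1,0)$ belongs to $\mathcal C_e$ and vanishes on $\Gamma_-$.*

(b) *For each $\sigma\in\mathcal C_e$ there is a smooth $Y$, with $\partial_1Y=0$, such that $\tau\cdot T_\alpha(Ye_1,0)$ belongs to $\mathcal C_e$ and equals $\sigma$ on $\Gamma_-$.*

*Proof.* Let $\mu\in C_c^\infty(\Gamma_-\setminus\Sigma_e)$. A horizontal line at a height outside $I$ meets $\overline\Omega$ in finitely many disjoint segments. Their left endpoints lie in $\Gamma_-$ and depend smoothly on the height. On each segment, let $\tilde\mu$ be the value of $\mu$ at the left endpoint. At heights in $I$, let $\tilde\mu=0$.

The function $\tilde\mu$ vanishes at all heights near $I$, so it is smooth on $\overline\Omega$. The form $\tilde\mu\,dx_2$ is closed and $\Omega$ is simply connected. Hence there is a smooth function $S_\mu$ with $\partial_1S_\mu=0$ and $S_\mu'=\tilde\mu$.

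For any smooth $Y$ with $\partial_1Y=0$,
$$\tau\cdot T_\alpha(Ye_1,0)=\nu(\chi Y'-\alpha n_2Y),\qquad\chi=n_1^2-n_2^2.\tag{4.1}$$
The function $\chi$ has no zeros on $\Gamma_-\setminus\Sigma_e$. For (a), take $V=\exp S_\mu$ with $\mu=\alpha n_2/\chi$ on $\Gamma_-$. For (b), take $Y=VS_\mu$ with $\mu=\sigma/(\nu\chi V)$ on $\Gamma_-$.

Then (4.1) has the required values on $\Gamma_-$. It also vanishes at heights near $I$, because $V'$, $Y'$, and $\alpha$ vanish there. Hence it belongs to $\mathcal C_e$. ∎

The linearization of the convective term at $Ve_1$ is
$$Ev=V\partial_1v+v_2V'e_1.$$
Note that $E(Ye_1)=0$ whenever $\partial_1Y=0$.

**Lemma 4.2.** *For each smooth field $\varphi$ on $\overline\Omega$ and each smooth function $q_\Gamma$ on $\Gamma$, there are smooth $v$ and $q$ with*
$$Ev+\nabla q=\varphi,\qquad\operatorname{div}v=0,\qquad q|_\Gamma=q_\Gamma.$$

*Proof.* Solve the elliptic Dirichlet problem
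$$\operatorname{div}\big(V^{-2}(\varphi-\nabla q)\big)=0,\qquad q|_\Gamma=q_\Gamma.$$
Since $\Omega$ is simply connected, $\varphi-\nabla q=V^2\nabla^\perp\theta$ for a smooth $\theta$. Extend $V\theta$ to a function in $C_c^\infty(\mathbb R^2)$ and integrate in $x_1$. This gives a smooth $\psi$ with $\partial_1\psi=V\theta$ in $\Omega$.

For $v=\nabla^\perp\psi$ we have $v_2=V\theta$ and $\partial_1v_1=-\partial_2(V\theta)$. Therefore $Ev=V^2\nabla^\perp\theta$. ∎

**4.2. Outflow layers.** Near $\Gamma$ we use as coordinates the arc length $s$, in the direction $\tau$, and the distance $\rho$ to $\Gamma$. We extend $n$ and $\tau$ constantly along normals. Then $\nabla\rho=-n$ and $\nabla s=J\tau$, with $J$ smooth.

On $\Gamma_+$ put $\lambda=Vn_1/\nu>0$. A *profile* is a finite sum
$$U(s,t)=\sum_ja_j(s)\,t^je^{-\lambda(s)t},\qquad a_j\in C_c^\infty(\Gamma_+\setminus\Sigma_e).$$
Profiles are preserved by $\partial_s$, $\partial_t$, and $\int_t^\infty$, and by multiplication by $t$ or by smooth functions of $s$. For a profile $G$ and a function $\beta\in C_c^\infty(\Gamma_+\setminus\Sigma_e)$, the problem
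$$\nu(\partial_t^2+\lambda\partial_t)U=G,\qquad\nu\,\partial_tU(s,0)=\beta\tag{4.2}$$
has a profile as a solution. It is obtained by integrating
$$\nu\,\partial_tU=e^{-\lambda t}\Big(\beta+\int_0^te^{\lambda t'}G\,dt'\Big)$$
from $t=\infty$.

Fix a cutoff $\zeta(\rho)$, equal to $1$ near $\rho=0$ and supported where the coordinates are valid. For $R\ge1$ write $[U]=\zeta(\rho)U(s,R\rho)$. We denote by $O_*$ any term bounded by $Ce^{-cR\rho}$, with $C,c>0$ independent of $R$. Such a term has $L^2(\Omega)$ norm $O(R^{-1/2})$.

Terms in which $\zeta$ is differentiated are $O_*$ even after multiplication by any power of $R$. Apart from such terms, $\partial_\rho[U]=R[\partial_tU]$ and $\partial_s[U]=[\partial_sU]$. For a smooth coefficient $b$, Taylor's formula gives
$$b\,[U]=\big[b|_\Gamma U\big]+R^{-1}\big[t\,(\partial_\rho b)|_\Gamma U\big]+R^{-2}O_*.\tag{4.3}$$

With a profile $U$ we associate the solenoidal field
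$$z[U]=R^{-1}\nabla^\perp[\Psi],\qquad\Psi=\int_t^\infty U\,dt'.$$
Apart from a cutoff term,
$$z[U]=[U]\tau-R^{-1}J[\partial_s\Psi]\,n.\tag{4.4}$$
Differentiating at $\rho=0$ gives
$$T_\alpha(z[U],0)=-\nu R\,\partial_tU(s,0)\,\tau+\gamma_U+O(R^{-1}),\tag{4.5}$$
where $\gamma_U\in C_c^\infty(\Gamma_+\setminus\Sigma_e)^2$ is independent of $R$.

Next let $\bar u=RVe_1+v^0+R^{-1}v^1$, with $v^0$ and $v^1$ smooth, and put
$$\mathcal Mz=-\nu\Delta z+\bar u\cdot\nabla z+z\cdot\nabla\bar u.$$
The only part of $\mathcal M$ that produces two powers of $R$ from $z[U]$ is
$$-\nu\partial_\rho^2-R(Ve_1\cdot n)\partial_\rho,$$
and $Ve_1\cdot n=\nu\lambda$ on $\Gamma_+$. Thus (4.3) and (4.4) give
$$\mathcal Mz[U]=-\nu R^2\big[(\partial_t^2+\lambda\partial_t)U\big]\tau+R[G_U]\tau+R[H_U]n+O_*.\tag{4.6}$$
Here $G_U$ and $H_U$ are profiles determined by $U$, $V$, and $v^0$. They do not depend on $R$ or on $v^1$, whose contribution is $O_*$.

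**4.3. Large approximate solutions.** We now combine these constructions.

**Proposition 4.3.** *Let $e$ be regular and let $0\le\alpha\in\mathcal C_e$. Let $f\in L^2(\Omega)$, $h\in L^2(\Gamma)$, and $\varepsilon>0$. There are smooth pairs $(u_R,p_R)$, with $\operatorname{div}u_R=0$ and $u_R-RVe_1$ uniformly bounded, such that*
$$\|F(u_R,p_R)-f\|_0+\|T_\alpha(u_R,p_R)-h\|_{0,\Gamma}<\varepsilon$$
*for all large $R$. If $\alpha=0$, we may take $V=1$ and $u_R-Re_1$ bounded in $W^{1,\infty}(\Omega)$.*

*Proof.* By density, we may assume that $f$ and $h$ are smooth. We make four choices, all independent of $R$.

*Step 1.* By Lemma 4.2, choose a solenoidal $v$ and a pressure $q$ with
$$Ev+\nabla q=\nu V''e_1,\qquad q|_\Gamma=n\cdot T_\alpha(Ve_1,0).$$
Let $U_0$ solve (4.2) with $G=0$ and $\beta=\tau\cdot T_\alpha(Ve_1,0)$. This $\beta$ is allowed by Lemma 4.1(a).

*Step 2.* Since $e$ is regular, we may choose $\sigma\in\mathcal C_e$ with
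$$\|\tau\cdot T_\alpha(v,0)+\sigma-\tau\cdot h\|_{0,\Gamma}<\varepsilon/2.\tag{4.7}$$
Take $Y$ from Lemma 4.1(b), and set $v^0=v+Ye_1$. Then $Ev^0=Ev$. The profiles $G_{U_0}$ and $H_{U_0}$ are now determined.

*Step 3.* Let $\Pi=-\int_t^\infty H_{U_0}\,dt'$. Let $U_1$ solve (4.2) with
$$G=G_{U_0},\qquad\beta=\tau\cdot T_\alpha(Ye_1,0)-\sigma+\tau\cdot\gamma_{U_0}.$$
This $\beta$ is allowed by Lemma 4.1(b).

*Step 4.* By Lemma 4.2, choose a solenoidal $v^1$ and a pressure $q^1$ with
$$Ev^1+\nabla q^1=f+\nu\Delta v^0-v^0\cdot\nabla v^0,$$
$$q^1|_\Gamma=n\cdot\big(T_\alpha(v^0,0)+\gamma_{U_0}-h\big)-\Pi(s,0).$$

With $\bar u$ as in §4.2, put
$$\bar p=Rq+q^1,\qquad z=z[U_0]+R^{-1}z[U_1],\qquad u_R=\bar u+z,\qquad p_R=\bar p+[\Pi].$$

In the interior,
$$F(u_R,p_R)=F(\bar u,\bar p)+\mathcal Mz+\nabla[\Pi]+z\cdot\nabla z.$$
Steps 1 and 4 give $F(\bar u,\bar p)=f+O(R^{-1})$. By (4.6) and the equations for $U_0$ and $U_1$,
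$$\mathcal Mz=R[H_{U_0}]n+O_*,\qquad\text{while}\qquad\nabla[\Pi]=-R[H_{U_0}]n+O_*.$$
Finally, $z\cdot\nabla z=O_*$, because $z\cdot n=R^{-1}O_*$ by (4.4). Hence
$$\|F(u_R,p_R)-f\|_0=O(R^{-1/2}).$$

On the boundary, (4.5) gives
$$\begin{aligned}T_\alpha(u_R,p_R)={}&R\big\{T_\alpha(Ve_1,q)-\nu\partial_tU_0(s,0)\tau\big\}\\&+\big\{T_\alpha(v^0,q^1)+\gamma_{U_0}-\nu\partial_tU_1(s,0)\tau-\Pi(s,0)n\big\}+O(R^{-1}).\end{aligned}$$
The first bracket vanishes by Step 1. The normal component of the second is $n\cdot h$ by Step 4. Its tangential component is $\tau\cdot T_\alpha(v,0)+\sigma$ by Step 3. The required estimate now follows from (4.7).

If $\alpha=0$, take $V=1$, $v=0$, $q=0$, and $U_0=0$. Then
$$u_R-Re_1=Ye_1+R^{-1}v^1+R^{-1}z[U_1],$$
which is bounded in $W^{1,\infty}(\Omega)$. ∎

**Theorem 4.4.** *Let $\Omega\subset\mathbb R^2$ be smooth, bounded, and simply connected, and let $\nu>0$.*

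(a) *If $\alpha\ge0$ is smooth and vanishes near $\Sigma_e$ for some regular direction $e$, then $\{\alpha\}\times L^2(\Omega)\times L^2(\Gamma)$ has property* (G).

(b) *The full data set $L^2_+(\Gamma)\times L^2(\Omega)\times L^2(\Gamma)$ has property* (G).

*Proof.* Let $\alpha$ be as in (a), and fix $f$, $h$, $\varepsilon$, and $M$. In Proposition 4.3, take $R$ so large that also $\|u_R\|_1>M$. By Lemmas 2.1 and 3.2, there is a smooth solenoidal $w$ such that $u=u_R+tw$ is nonsingular for small $t\ne0$.

This $u$ is a solution for the data $(\alpha,F(u,p_R),T_\alpha(u,p_R))$. For small $t$, these data are within $\varepsilon$ of $(\alpha,f,h)$, and $\|u\|_1>M$. Proposition 2.2 now gives (a).

The coefficients in (a) are dense in $L^2_+(\Gamma)$. Hence $\mathcal G_M$ is also dense in the full data set, and (b) follows. ∎

*Remark.* Smooth triples with $\alpha>0$ everywhere are dense in the full data set, and the sets in (G)(1) are open. Thus, for each $k$, any data can be approximated in $L^2$ by smooth data with strictly positive $\alpha$ that admit at least $k$ solutions.

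## 5. Consequences for the control problem

Under the hypotheses of Theorem 3.3(b) or Theorem 4.4(a), the infimum of $\|g_d\|_0^2+\|g_b\|_{0,\Gamma}^2$ over the admissible set is zero for *all* data in the set considered. We now show that, when $\alpha=0$, the distributed control can be dropped.

**5.1. Neumann controls acting alone.** The next lemma moves a small interior error to the boundary.

**Lemma 5.1.** *Let $u=Re_1+w$, where $w$ is smooth and solenoidal and $\|w\|_{W^{1,\infty}}\le K$. Let $p\in H^1(\Omega)$ and $\|\varphi\|_0\le1$. If $R\ge R_0(K,\Omega,\nu)$, there are $z\in Z\cap H^2(\Omega)$ and $\pi\in H^1(\Omega)$ with*
$$F(u+z,p+\pi)=F(u,p)+\varphi,\qquad\|z\|_2+\|\pi\|_1\le C\|\varphi\|_0.$$
*The constant $C$ depends only on $\Omega$ and $\nu$.*

*Proof.* Enclose $\Omega$ in a cube. Extend $\psi\in L^2(\Omega)$ by zero, and expand it in the exponentials $e^{i\xi\cdot x}$ that are antiperiodic in $x_1$ and periodic in the other variables. For these frequencies $|\xi_1|\ge c>0$. Define
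$$\hat z=\frac{\hat\psi-|\xi|^{-2}(\xi\cdot\hat\psi)\xi}{\nu|\xi|^2+iR\xi_1},\qquad\hat\pi=-\frac{i\,\xi\cdot\hat\psi}{|\xi|^2}.$$
Then $z$ is real and solenoidal, and $-\nu\Delta z+R\partial_1z+\nabla\pi=\psi$. The denominator of $\hat z$ has modulus at least $c(|\xi|^2+R)$, so
$$R^{1/2}\|z\|_1+\|z\|_2+\|\pi\|_1\le C\|\psi\|_0.$$

It remains to solve
$$\psi=\varphi-(w\cdot\nabla z+z\cdot\nabla w+z\cdot\nabla z),\qquad z=z(\psi).$$
Since $H^2(\Omega)\subset L^\infty(\Omega)$, the right side has Lipschitz constant at most $C(K+1)R^{-1/2}$ on the ball $\|\psi\|_0\le2\|\varphi\|_0$. For large $R$ it is a contraction of this ball into itself. ∎

**Theorem 5.2.** *Let $\Gamma$ be connected, $\alpha=0$, $f\in L^2(\Omega)$, and $h\in L^2(\Gamma)$. Assume that either*

(i) *$d=2$ or $3$, $\Gamma$ is Lipschitz, and $h$ is normal to $\Gamma$; or*

(ii) *$d=2$ and $\Gamma$ is smooth.*

*Let $e$ be a unit vector, regular in case* (ii), *and let $\varepsilon>0$. For all large $R$, the system* (1.1)–(1.3) *has a solution $u\in H^2(\Omega)$ with*
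$$g_d=0,\qquad\|g_b\|_{0,\Gamma}<\varepsilon,$$
*and with $\|u-Re\|_1$ bounded independently of $R$.*

*Proof.* Take $e=e_1$, and let $0<\delta\le1$. In both cases there are pairs $(u_R,p_R)$, with $u_R-Re_1$ smooth, solenoidal, and bounded in $W^{1,\infty}$, such that
$$\|F(u_R,p_R)-f\|_0+\|T_0(u_R,p_R)-h\|_{0,\Gamma}<\delta$$
for large $R$. In case (ii), this is Proposition 4.3. In case (i), approximate $-h\cdot n$ in $L^2(\Gamma)$ by the trace of some $P\in H^1(\Omega)$. Then apply Lemma 3.1 to $f-\nabla P$, and use (3.1) with $p=P+q$.

Now apply Lemma 5.1 with $\varphi=f-F(u_R,p_R)$. The pair $(u_R+z,\,p_R+\pi)$ satisfies (1.1)–(1.3) with $g_d=0$ and
$$g_b=T_0(u_R,p_R)-h+T_0(z,\pi).$$
By the trace theorem, $\|g_b\|_{0,\Gamma}\le C\delta$, with $C$ depending only on $\Omega$ and $\nu$. It remains to take $\delta$ small. ∎

**5.2. The two functionals.** The first consequence concerns the drag when $\alpha=0$ and rigid motions are retained.

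**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, suppose that $\int_\Omega f\ne0$. Then the drag functional* (1.4)–(1.5) *is unbounded below, even under the constraints $g_d=0$ and $\|g_b\|_{0,\Gamma}\le\varepsilon$.*

*Proof.* Choose $e$, regular in case (ii), with $e\cdot\int_\Omega f>0$. On the states of Theorem 5.2 the functional equals $-R\,e\cdot\int_\Omega f+O(1)$. ∎

Optimality is understood locally in [7]. The second consequence is that many such optimal solutions can coexist.

**Corollary 5.4.** *Consider a data set from Theorem 3.3*(b) *or Theorem 4.4, and let $k\ge1$. Replace $\Phi$ in* (1.4) *by $\delta\Phi$, for either choice of $\Phi$. For data in an open dense subset, the problem has at least $k$ strict local minimizers when $\delta>0$ is sufficiently small, depending on the data.*

*Proof.* By (G), we may assume that there are $k$ nonsingular solutions $u_1,\dots,u_k$. Near $(u_j,0)$, the admissible set is the graph of a smooth map $g=(g_d,g_b)\mapsto S_j(g)$. On this graph the functional is
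$$\delta\,\Phi(S_j(g))+\tfrac12\|g\|^2.$$
By the implicit function theorem, it has a critical point $g=O(\delta)$. Its Hessian there differs from the identity by $O(\delta)$, so this point is a strict local minimizer. For small $\delta$ the $k$ states obtained are distinct. ∎

**5.3. Cases not covered.** We have not proved existence without control for *every* choice of data. Our density statements refer to the $L^2$ or $(H^1)^*$ topologies, not to stronger ones. In three dimensions we have treated only $\alpha=0$, and tangential boundary forces only in the topology of Theorem 3.3(a).

The construction also does not apply to a fixed coefficient $\alpha$ that is positive everywhere. At an inflow point with $n_1=-1/\sqrt2$ we have $\chi=0$. The vanishing of (4.1) for the profile $V$ then forces $\alpha V=0$ at that point.
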